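\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\relu}{\mathrm{ReLU}}
\renewcommand{\vec}[1]{\mathbf{#1}}
\newcommand{\x}{\vec{x}}
\newcommand{\w}{\vec{w}}
\newcommand{\rr}{\vec{r}}
\newcommand{\g}{\vec{g}}
\newcommand{\M}{\vec{M}}

\title{Massart ReLU Regression without Radial Isotropy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

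\begin{abstract}
Diakonikolas, Park and Tzamos showed that a ReLU can be recovered exactly, in polynomial time,
when an adversary controls a random $\eta<1/2$ fraction of the labels and the examples satisfy a mild
anti-concentration condition. Their proof relies on algorithms for radial-isotropic (Forster)
transformations, and on a recursion over the subspaces that obstruct such transformations.
We give a short proof that uses neither. They are replaced by one loop:
while some example has a large leverage score, halve its weight.
The anti-concentration condition places many disjoint bases of examples in every halfspace through the origin,
and two estimates of a determinant then show that the loop stops.
Only textbook results are quoted. The proof also lowers the sample complexity
from cubic to quadratic in the dimension.
\end{abstract}

\section{Introduction}\label{sec:intro}

A basic goal of robust statistics is to fit a model efficiently when a constant fraction of the data is wrong.
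This paper concerns the problem of fitting a Rectified Linear Unit, that is, a function
$\x\mapsto\relu(\w^*\cdot\x)=\max\{0,\w^*\cdot\x\}$ on $\R^d$.
If an adversary may choose which labels to corrupt, the problem is computationally hard~\cite{MR18},
and so is its linear counterpart~\cite{HM13}.
The Massart model~\cite{MN06} weakens the adversary in one respect:
the labels it controls are selected at random.

Diakonikolas, Park and Tzamos~\cite{DPT21} proved that in this model $\w^*$ can be found exactly in polynomial time.
Their theorem assumes nothing about the tails or the conditioning of the distribution,
and its sample size does not depend on the bit complexity of the data.
These features come from the algorithmic theory of radial isotropy, which the proof imports
from~\cite{AKS20,HKLM20,DKT21}. It is natural to ask:
\begin{center}
{\em Does exact recovery under Massart noise have a direct, elementary proof?}
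\end{center}
We show that it does. We work in the model of~\cite{DPT21}, written here with an explicit sign for each label.

\begin{definition}[Massart Noise for Real-valued Functions]\label{def:massart}
Fix a distribution $\D_\x$ on $\R^d$, a target $f:\R^d\to\R$, and $\eta<1/2$.
When the learner requests $m$ samples, it receives pairs $(\x_i,y_i)_{i=1}^m$ generated as follows.
\begin{itemize}
\item[(a)] The examples $\x_i$ are independent draws from $\D_\x$. Hidden signs $\sigma_i\in\{\pm1\}$ are drawn
independently of each other and of the examples, with $\Pr[\sigma_i=-1]\le\eta$.
\item[(b)] If $\sigma_i=1$, then $y_i=f(\x_i)$. The other labels are set by an adversary
who knows $f$, all the examples, and all the signs.
\end{itemize}
\end{definition}

As in~\cite{DPT21}, $b$ denotes a bound on the bit complexity of the samples and the target.
Thus each label, and each coordinate of an example or of $\w^*$, is a fraction whose numerator and
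denominator have absolute value at most $2^b$. The learner knows $b$, $\eta$, and the parameters $\rho,\lambda$ below.

\subsection{Main Results}

We begin with linear functions, for which the result is a by-product of the proof.

\begin{theorem}[Exact Recovery of Linear Functions]\label{thm:linear}
Suppose that $\Pr_{\x\sim\D_\x}[\rr\cdot\x=0]\le1-\rho$ for every $\rr\ne0$.
From $\tilde O\big(\frac{d^2}{\rho(1-2\eta)^2}\big)$ samples of $f(\x)=\w^*\cdot\x$ with Massart noise of rate $\eta<1/2$,
one can compute $\w^*$, with probability at least $9/10$, in time $\poly(d,b,\rho^{-1},(1-2\eta)^{-1})$.
\end{theorem}

Our subject is the following theorem, which contains the main result of~\cite{DPT21}.

\begin{theorem}[Exact Recovery of ReLUs]\label{thm:relu}
Suppose that, for all non-zero $\rr,\w\in\R^d$,
\[
\Pr_{\x\sim\D_\x}[\w\cdot\x\ge0]\ge\lambda
\qquad\text{and}\qquad
\Pr_{\x\sim\D_\x}[\rr\cdot\x=0\mid\w\cdot\x\ge0]\le1-\rho\;.
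\]
From $\tilde O\big(\frac{d^2}{\rho\lambda(1-2\eta)^2}\big)$ samples of $f(\x)=\relu(\w^*\cdot\x)$ with Massart noise
of rate $\eta<1/2$, one can compute $\w^*$, with probability at least $9/10$,
in time $\poly(d,b,\rho^{-1},\lambda^{-1},(1-2\eta)^{-1})$.
\end{theorem}

The $\tilde O$ hides the square of a logarithm of its argument, and no dependence on $b$.
Under the same hypotheses, \cite[Theorems 1.2 and 1.3]{DPT21} use
$\tilde O\big(\frac{d^3}{\rho(1-2\eta)^2}\big)$ and $\tilde O\big(\frac{d^3}{\rho\lambda^2(1-2\eta)^2}\big)$ samples, respectively.

\subsection{Technical Overview}

\paragraph{The Framework}
We keep the outer framework of~\cite{DPT21}. One looks for weights $c_i>0$ under which the clean examples
outweigh the others in every direction, meaning that $\sum_i\sigma_ic_i|\rr\cdot\x_i|>0$ for all $\rr\neq0$.
Weighted $\ell_1$-regression then recovers a linear function. For a ReLU and a guess $\w$, one weights only the
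examples with $\w\cdot\x_i\ge0$, and obtains a cut for the ellipsoid method.
The difficulty is to compute weights for which no single example dominates any direction.

\paragraph{Halving in Place of Radial Isotropy}
In~\cite{DPT21} the weights come from a radial-isotropic transformation, which makes the leverage scores
of all examples nearly equal. This is impossible when a subspace holds too many examples.
Their algorithm therefore has to find such a subspace and recurse on it and on its orthogonal complement,
and the analysis follows sample sizes, cuts and condition numbers through these changes of coordinates.

We ask only that the leverage scores be \emph{small}. The hypothesis on $\D_\x$ supplies $k$ disjoint bases
of examples, for a large $k$, and we halve the weight of any example whose score exceeds $4/k$.
Each halving multiplies the determinant of the weighted second-moment matrix by at most $16^{-1/k}$.
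But after $t$ halvings, the basis that has received the fewest keeps this determinant above $4^{-t/k}$.
So the loop stops. Crowded subspaces play no role, and the coordinates never change.

\paragraph{Learning ReLUs}
The same bound on the determinant gives the margin that the ellipsoid method needs.
The method produces a short list of candidates that includes $\w^*$.
To decide between two candidates, we compute the cut at their midpoint.

\medskip
The outside results that we use are Hoeffding's inequality, the volume bound for nets of a sphere,
the basic VC bounds (Sauer's lemma and the $\epsilon$-net theorem), the ellipsoid method,
and rounding by continued fractions.

\subsection{Related Work}

\paragraph{Regression with Massart Noise}
The closest work is~\cite{DPT21}, and we know of no other proof of its main theorem.
The condition that clean examples outweigh corrupted ones, the cut built from the signs of the residuals,
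and the union bound over halfspaces all come from that paper.
Approximate recovery of linear functions in a similar model is studied in~\cite{CKMY21}.
For ReLUs without any anti-concentration assumption, \cite{DKRS22} proves statistical query lower bounds.

\paragraph{Radial Isotropy}
Radial isotropy was studied by Barthe~\cite{Bar98} and Forster~\cite{For02}.
The algorithm of~\cite{DKT21}, which~\cite{DPT21} calls at every query, rests on an existence theorem from~\cite{HKLM20}.
It finds a crowded subspace by a linear program with exponentially many constraints,
and then finds weights by a semidefinite program.
Later algorithms~\cite{DTK23,DR24,JLT25} are strongly polynomial or faster.
Substituting one of them into~\cite{DPT21} would still require a full analysis of a scaling algorithm,
and would leave the recursion in place.
The idea of working with scalar weights and leverage scores, instead of a matrix,
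appears in~\cite[Proposition 2.2]{DKT21} and in~\cite{DR24}.

\paragraph{Reweighting}
Our loop is a discrete form of the ``whack-a-mole'' procedure of Cohen, Lee, Musco, Musco, Peng and Sidford~\cite{CLM15}.
They use it for an existence proof, in which the weights are the limit of an infinite process and may vanish.
Measuring progress by a volume is familiar from outlier removal~\cite{BFKV96,DV04}.
Lemma~\ref{lem:structural} is the usual concentration-and-net argument for subspaces of $L_1$, as in~\cite{Sch87}.
Our contribution is to observe that the hypothesis of Theorem~\ref{thm:relu} yields disjoint bases,
that these stop the loop in polynomial time, and that its output suffices for exact recovery.

\section{Warm-up: Reweighting and Linear Regression}\label{sec:linear}

This section proves three lemmas that serve both theorems, and deduces Theorem~\ref{thm:linear}.

Write $\gamma=1-2\eta$. Let $p=\rho$ for linear functions and $p=\rho\lambda$ for ReLUs.
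Both numbers are used only as lower bounds, so we may round them down to powers of two.
For a large absolute constant $C$, set
\[
L=\log_2\frac{2d}{p\gamma}\;,\qquad
k=\Big\lceil\frac{CdL}{\gamma^2}\Big\rceil\;,\qquad
n=\Big\lceil\frac{CdL}{p}\Big\rceil\;,\qquad
m=kn\;.
\]
We draw $m$ samples, which is the number claimed in the theorems.
Since $\log m=O(L+\log C)$, a large enough $C$ ensures that
\begin{equation}\label{eq:params}
(m+1)^d\,(12/\gamma)^d\,e^{-\gamma^2k/32}\le1/20\;.
\end{equation}

Multiplying a pair $(\x_i,y_i)$ by a positive number keeps a correct label correct, and does not affect the hypotheses
on $\D_\x$. We may therefore clear the denominators of each example and assume that $\x_i\in\Z^d$. Put
\[
U=\sum_{i=1}^m\|\x_i\|_2^2\;,\qquad\text{so that}\qquad U\le md\,4^{db}\;.
\]
We call $B\subseteq[m]$ a \emph{basis} if $(\x_i)_{i\in B}$ is a basis of $\R^d$.

\subsection{Reweighting by Halving}

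Algorithm~\ref{alg:reweight} assigns weights to the examples indexed by a set $S\subseteq[m]$.
It is deterministic and never reads the labels.
The quantity $c_i^2\x_i^T\M^{-1}\x_i$ is the leverage score of example $i$.

\begin{algorithm}[hbt!]
\caption{$\textsc{Reweight}(S)$}\label{alg:reweight}
\begin{algorithmic}[1]
\State Set $c_i\gets1$ for all $i\in S$. Throughout, $\M$ denotes $\sum_{i\in S}c_i^2\x_i\x_i^T$.
\While{some $i\in S$ has $c_i^2\x_i^T\M^{-1}\x_i>4/k$}
\State $c_i\gets c_i/2$ for the first such $i$
\EndWhile
\State \textbf{return} $(c_i)_{i\in S}$
\end{algorithmic}
\end{algorithm}

\begin{lemma}[Halving]\label{lem:halving}
If $S$ contains $k$ disjoint bases, then $\textsc{Reweight}(S)$ runs in time $\poly(m,d,b)$.
For the weights it returns, the norm $N(\rr)=\sum_{i\in S}c_i|\rr\cdot\x_i|$ satisfies, for all $\rr\in\R^d$,
\[
N(\rr)\ge U^{-d}\|\rr\|_2
\qquad\text{and}\qquad
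\max_{i\in S}c_i|\rr\cdot\x_i|\le\frac4k\,N(\rr)\;.
\]
\end{lemma}

\begin{proof}
At all times $\M$ is positive definite, and its eigenvalues are at most $\operatorname{tr}\M\le U$.
Halving $c_i$ subtracts $\frac34c_i^2\x_i\x_i^T$ from $\M$, and so multiplies $\det\M$ by
\[
1-\tfrac34c_i^2\x_i^T\M^{-1}\x_i\;\le\;1-3/k\;\le\;e^{-3/k}\;\le\;16^{-1/k}\;.
\]
After $t$ halvings, one of the $k$ bases, say $B$, has received at most $t/k$ of them.
We have $\M\succeq\sum_{i\in B}c_i^2\x_i\x_i^T$. The latter matrix has determinant
$\det((\x_i)_{i\in B})^2\prod_{i\in B}c_i^2$, in which the first factor is a positive integer. Hence
\[
4^{-t/k}\;\le\;\det\M\;\le\;U^d\,16^{-t/k}\;.
\]
It follows that $4^{t/k}\le U^d$, so the loop stops after at most $kd\log_4U$ halvings.
The weights then have polynomial bit length, and exact arithmetic takes polynomial time.
It also follows that $\det\M\ge U^{-d}$, so every eigenvalue of $\M$ is at least $U^{-2d}$.

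For the final weights, put $a_i=c_i|\rr\cdot\x_i|$ and $a=\max_ia_i$. The first inequality holds because
$N(\rr)^2\ge\sum_ia_i^2=\rr^T\M\rr\ge U^{-2d}\|\rr\|_2^2$.
For the second, Cauchy--Schwarz gives $a_i^2\le(c_i^2\x_i^T\M^{-1}\x_i)(\rr^T\M\rr)$ for each $i$.
Since the loop has stopped, $a^2\le\frac4k\sum_ia_i^2\le\frac4k\,a\,N(\rr)$.
\end{proof}

As no example dominates any direction, the random signs average out. Let $\kappa=\gamma U^{-d}/4$.

\begin{lemma}[Clean Examples Outweigh the Rest]\label{lem:structural}
Fix the examples and a set $S$ containing $k$ disjoint bases, and let $(c_i)_{i\in S}=\textsc{Reweight}(S)$.
Except with probability at most $(12/\gamma)^de^{-\gamma^2k/32}$ over the signs,
\begin{equation}\label{eq:star}
F(\rr):=\sum_{i\in S}\sigma_ic_i|\rr\cdot\x_i|\;\ge\;\kappa\|\rr\|_2
\qquad\text{for all }\rr\in\R^d\;.\tag{$\star$}
\end{equation}
\end{lemma}

\begin{proof}
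Fix $\rr$ with $N(\rr)=1$. The numbers $a_i=c_i|\rr\cdot\x_i|$ do not depend on the signs.
They sum to $1$ and are at most $4/k$, so $\E[F(\rr)]\ge\gamma$ and $\sum_ia_i^2\le4/k$. By Hoeffding's inequality,
\[
\Pr[F(\rr)<\gamma/2]\le\exp\Big(-\frac{(\gamma/2)^2}{2\sum_ia_i^2}\Big)\le e^{-\gamma^2k/32}\;.
\]
For $0<\theta\le1$, the unit sphere of any norm on $\R^d$ has a $\theta$-net, in that norm, of at most $(3/\theta)^d$ points.
Take such a net for $N$ with $\theta=\gamma/4$. Except with the stated probability, $F\ge\gamma/2$ on the whole net.
Since $|F(\rr)-F(\rr')|\le N(\rr-\rr')$, we then have $F\ge\gamma/4$ on the sphere.
By homogeneity and Lemma~\ref{lem:halving}, $F(\rr)\ge\frac\gamma4N(\rr)\ge\kappa\|\rr\|_2$ for all $\rr$.
\end{proof}

\subsection{Disjoint Bases: Proof of Theorem~\ref{thm:linear}}

The bases come from the following classical result.

\begin{fact}[$\epsilon$-Net Theorem~\cite{HW87,BEHW89}]\label{fact:net}
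Given a distribution and a family of sets of VC dimension $h$, a sample of
$O\big((h\log(2/p)+\log(1/\tau))/p\big)$ independent points meets every set of the family that has mass at least $p$,
except with probability at most $\tau$.
\end{fact}

For $\w\in\R^d$, let $S(\w)=\{i\in[m]:\w\cdot\x_i\ge0\}$. In particular, $S(0)=[m]$.

\begin{lemma}[Disjoint Bases]\label{lem:bases}
Let $W\subseteq\R^d$, and suppose that $\Pr_{\x\sim\D_\x}[\w\cdot\x\ge0,\ \rr\cdot\x\ne0]\ge p$ for all $\w\in W$ and $\rr\ne0$.
With probability at least $19/20$, every set $S(\w)$ with $\w\in W$ contains $k$ disjoint bases.
\end{lemma}

\begin{proof}
Split the examples into $k$ blocks of size $n$. The sets $\{\x:\w\cdot\x\ge0,\ \rr\cdot\x\ne0\}$ are a fixed Boolean
combination of three halfspaces, so they have VC dimension $O(d)$.
For large $C$, the size $n$ suffices for Fact~\ref{fact:net} with $\tau=1/(20k)$.
So with probability at least $19/20$, every block meets every such set with $\w\in W$ and $\rr\neq0$.
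In that case no non-zero $\rr$ is orthogonal to all the examples of a block that lie in $S(\w)$.
These examples span $\R^d$, so each block contributes a basis to $S(\w)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:linear}]
The algorithm computes $(c_i)=\textsc{Reweight}([m])$ and minimizes $\sum_ic_i|y_i-\w\cdot\x_i|$ by linear programming.
By Lemma~\ref{lem:bases} with $W=\{0\}$, Lemmas~\ref{lem:halving} and~\ref{lem:structural}, and~\eqref{eq:params},
with probability at least $9/10$ this takes polynomial time and~\eqref{eq:star} holds for $S=[m]$.
Moving from $\w^*$ to $\w^*+\rr$ raises the $i$-th term of the objective by $c_i|\rr\cdot\x_i|$ if $\sigma_i=1$,
and lowers it by at most that amount otherwise. The objective thus rises by at least $F(\rr)$,
which is positive for $\rr\ne0$. So $\w^*$ is the only minimizer.
\end{proof}

Here and in the next section, the algorithm aborts if it meets a singular $\M$ or exceeds its time bound.
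The running time is then polynomial on every input.

\section{Exact Recovery of ReLUs}\label{sec:relu}

We now assume the hypotheses of Theorem~\ref{thm:relu}. Given $\w\in\R^d$, compute
$(c_i)_{i\in S(\w)}=\textsc{Reweight}(S(\w))$ and define
\[
\g(\w)=\sum_{i\in S(\w)}c_is_i\x_i\;,\qquad\text{where}\qquad
s_i=\begin{cases}+1&\text{if }y_i>\w\cdot\x_i\;,\\-1&\text{otherwise.}\end{cases}
\]
Since $c_i\le1$ and the examples are integer vectors, $\|\g(\w)\|_2\le\sum_i\|\x_i\|_2\le U$.
The next lemma says that $\g(\w)$ always points to the side on which $\w^*$ lies.

\begin{lemma}[Separation]\label{lem:separation}
With probability at least $9/10$, whatever the adversary does, $\g$ is defined on all of $\R^d$,
is computable in polynomial time on $\Q^d$, and satisfies
\begin{equation}\label{eq:sep}
\g(\w)\cdot(\w^*-\w)\;\ge\;\kappa\|\w^*-\w\|_2\qquad\text{for all }\w\in\R^d\;.\tag{$\dagger$}
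\end{equation}
\end{lemma}

\begin{proof}
The hypotheses give $\Pr[\w\cdot\x\ge0,\ \rr\cdot\x\ne0]\ge\rho\lambda$ for all non-zero $\w$ and $\rr$,
and taking $\w=0$ only enlarges this event. By Lemma~\ref{lem:bases} with $W=\R^d$, with probability at least $19/20$
every $S(\w)$ contains $k$ disjoint bases. Fix such examples. Lemma~\ref{lem:halving} gives the first two claims.
By Sauer's lemma there are at most $(m+1)^d$ distinct sets $S(\w)$. So by Lemma~\ref{lem:structural} and~\eqref{eq:params},
with probability at least $19/20$ over the signs, \eqref{eq:star} holds for all of them.

Now take any $\w$, put $\rr=\w^*-\w$, and let $i\in S(\w)$. Because $\w\cdot\x_i\ge0$,
\[
\relu(\w^*\cdot\x_i)>\w\cdot\x_i\quad\Longleftrightarrow\quad\rr\cdot\x_i>0\;.
\]
Thus $s_i(\rr\cdot\x_i)=|\rr\cdot\x_i|$ if $\sigma_i=1$. If $\sigma_i=-1$, we still have $s_i(\rr\cdot\x_i)\ge-|\rr\cdot\x_i|$.
Summing with the weights $c_i$ gives $\g(\w)\cdot\rr\ge F(\rr)\ge\kappa\|\rr\|_2$.
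\end{proof}

It remains to find $\w^*$ from~\eqref{eq:sep}. We use the ellipsoid method in its basic form.

\begin{fact}[{Central-Cut Ellipsoid Method; see~\cite[Theorem 3.2.1]{GLS88}}]\label{fact:ellipsoid}
Given rationals $0<\epsilon<1<R$, the ellipsoid method makes $T\le\poly(d,\log(R/\epsilon))$ adaptive queries $\w_t\in\Q^d$,
each answered by a vector $\g_t\in\Q^d$, and stops early if an answer is zero. When it stops, the set
\[
\{\vec v:\ \|\vec v\|_2\le R,\ \ \g_t\cdot(\vec v-\w_t)>0\text{ for all }t\le T\}
\]
contains no ball of radius $\epsilon$. Its running time is polynomial in $d$ and in the bit lengths of $R$, $\epsilon$ and the answers.
\end{fact}

Algorithm~\ref{alg:relu} is the complete learner. Its rounding step takes polynomial time
by continued fractions~\cite[Section 5.1]{GLS88}.

\begin{algorithm}[hbt!]
\caption{ReLU recovery by reweighting}\label{alg:relu}
\begin{algorithmic}[1]
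\State Draw $m$ samples. Set $R=d\,2^b+1$, $\delta=2^{-2b-1}$ and $\epsilon=\kappa\delta/(2U)$.
\State Run the ellipsoid method, answering its queries $\w_1,\dots,\w_T$ with $\g_t=\g(\w_t)$.
\State Obtain $\vec v_t$ from $\w_t$ by rounding each coordinate to a nearest fraction with denominator at most $2^b$.
\State $\vec u\gets\vec v_1$
\For{$t=2,\dots,T$}
\If{$\g\big(\frac{\vec u+\vec v_t}{2}\big)\cdot(\vec v_t-\vec u)>0$}
\State $\vec u\gets\vec v_t$
\EndIf
\EndFor
\State \textbf{return} $\vec u$
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:relu}]
Assume the event of Lemma~\ref{lem:separation}. We first show that $\w^*$ is one of the candidates $\vec v_t$.
Suppose that $\|\w_t-\w^*\|_2\ge\delta$ for all $t$. Then every $\vec v$ within distance $\epsilon$ of $\w^*$ has $\|\vec v\|_2\le R$
and, by~\eqref{eq:sep},
\[
\g(\w_t)\cdot(\vec v-\w_t)\;\ge\;\kappa\delta-U\epsilon\;>\;0\qquad\text{for all }t\;.
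\]
This contradicts Fact~\ref{fact:ellipsoid}. So $\|\w_t-\w^*\|_2<\delta$ for some $t$.
Distinct fractions with denominators at most $2^b$ differ by at least $2\delta$, and hence $\vec v_t=\w^*$ for this $t$.

Next consider a step of the final loop, and let $\vec z=(\vec u+\vec v_t)/2$.
If $\vec v_t=\w^*\ne\vec u$, then $\vec v_t-\vec u=2(\w^*-\vec z)\ne0$, so by~\eqref{eq:sep} the test succeeds.
If $\vec u=\w^*$, then $\vec v_t-\vec u=-2(\w^*-\vec z)$, so by~\eqref{eq:sep} the test fails.
Thus $\vec u$ becomes $\w^*$ when $\w^*$ first appears in the list, and never changes again.

Finally, $R$, $\epsilon$ and all values of $\g$ have bit length $\poly(m,d,b)$.
The algorithm therefore runs in time $\poly(m,d,b)$, which is $\poly(d,b,\rho^{-1},\lambda^{-1},(1-2\eta)^{-1})$.
\end{proof}

The midpoint comparison replaces the stopping rule of~\cite[Algorithm 3]{DPT21}, which accepts any query that fits
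half of the labels. That rule can accept a wrong vector when most labels are zero.
For instance, let $d=1$ and $w^*=1$, and let $x$ be $-1$ with probability $9/10$ and $1$ otherwise.
Even without noise, the query $w=2$ fits about nine tenths of the labels.

\section{Conclusion}

Exact recovery of linear functions and ReLUs under Massart noise needs only an upper bound on the leverage scores
of the weighted examples. Under the hypotheses of~\cite{DPT21}, repeated halving achieves such a bound,
because the sample contains many disjoint bases. The bit complexity affects the number of halvings but not the
bound $4/k$ that they reach, which is why it does not enter the sample size.
Our sample size has one factor of $d$ from the size of a block and another from the number of blocks.
We do not know whether a polynomial-time learner for ReLUs can avoid the second.

\end{document}
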